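\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\Large\bf Exact reformulations and approximations of optimal order for moment-based globalized distributionally robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.9in}
{\bf Abstract.}
This paper studies the globalized distributionally robust counterpart (GDRC) under uncertain mean and covariance. Ding, Huang and Wang proposed a finite convex system for the case of a separable distance function and a piecewise linear function of one linear form. Their system was stated to be equivalent to the GDRC, but we show that it is only sufficient. We obtain an exact semi-infinite convex reformulation for every jointly convex distance function, every convex moment set and every convex piecewise linear constraint function. If the slopes depend on $d$ parameters, an explicit finite system with $O(\epsilon^{-d/2})$ blocks is safe and loses at most $2\epsilon$ standard deviations, uniformly in all the other data. The exponent $d/2$ is optimal among systems which use the distance function through its conjugate. For $d=1$ and mean distances of quadratic type, we give a finite system which is exact. In contrast, some GDRC with two linear pieces and semidefinite representable data has no finite semidefinite reformulation. In a CVaR example at level $\alpha$, the earlier system overstates the cost of mean ambiguity by the factor $1/\alpha$.
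\end{minipage}
\end{center}

\section{Introduction}
A decision often has to be made when little more than the first two moments of the data can be estimated. Distributionally robust optimization (DRO) protects the decision against every distribution which agrees with this information. The approach goes back to Scarf \cite{S}. For known mean and covariance, Popescu \cite{P} reduced functions of one linear form to univariate problems, and Natarajan et al.\ \cite{NSU} derived conic programs for piecewise linear utilities. Ahipa\c{s}ao\u{g}lu et al.\ \cite{ALN} expressed the largest expected maximum of a random vector as a concave program over the simplex. Unluturk et al.\ \cite{UPN} recently treated maxima of quadratic functions when the means and variances are given.

Several authors have allowed the moments themselves to be uncertain. Delage and Ye \cite{DY} bounded the second moment about the estimated mean, and Nguyen et al.\ \cite{NSFK} used a Gelbrich ball. Kuhn et al.\ \cite{KSW} presented the general duality theory for convex sets of pairs $(E\xi,E\xi\xi^T)$. In all these models the set of distributions is convex. Li \cite{L} admitted convex sets of means and covariances for law invariant coherent risk measures, whose worst case is affine in the mean.

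Globalized robustness, due to Ben-Tal et al.\ \cite{BBN,BBHV}, tolerates a violation which grows with the distance from a normal range. Li and Kwon \cite{LK} penalized moment deviations in portfolio selection, and Liu et al.\ \cite{LCW} developed a globalized distributionally robust counterpart (GDRC) with emphasis on the Wasserstein distance. The closest work is that of Ding, Huang and Wang \cite{DHW}. Their main result, Theorem 3.1 of the arXiv version, asserts that the GDRC with separate convex sets and distances for the mean and the covariance is equivalent to a finite convex system.

However, the covariance is not linear in the distribution. A convex set of means and covariances therefore gives a nonconvex set of distributions in general, and the duality theory above does not apply. In fact, the equivalence in \cite{DHW} fails (Example \ref{ex:counter}). Our purpose is to replace it by exact reformulations, to remove its separability and single linear form assumptions, and to determine how accurate a finite system can be. To our knowledge, the theorems below are new even in the setting of \cite{DHW}.

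Section 2 states the model. Section 3 contains the main theorem, which treats jointly convex distance functions. Section 4 gives a finite exact system for distance functions of quadratic type. Section 5 proves that the order of approximation in Section 3 is optimal and that a finite exact semidefinite system need not exist. A portfolio example and conclusions follow in Sections 6 and 7.

\medskip\noindent{\bf Notation}

We write $\Sy^k$ and $\Sy^k_+$ for the symmetric and the positive semidefinite matrices, and $\langle X,Y\rangle=\tr(X^TY)$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\sigma1}$. The convex conjugate of $f$ is $f^*$. The indicator and support functions of $S$ are $\delta(\cdot|S)$ and $\delta^*(\cdot|S)$. The probability simplex in $\R^m$ is $\Delta$. For $C,M\in\Sy^d_+$, let $\Phi(C,M)=\tr\big((C^{1/2}MC^{1/2})^{1/2}\big)$. We use two known facts.

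\begin{lemma}[{\cite[Section 6.2]{AE}}]\label{minimax}
Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ closed. Let $L:X\times Y\to\R$ be continuous and convex in its first argument and concave in its second. If $L(\cdot,y_0)$ has bounded sublevel sets for some $y_0\in Y$, then $\inf_X\sup_YL=\sup_Y\inf_XL$.
\end{lemma}

\begin{lemma}[cf.\ \cite{OP}]\label{root}
If $C=SS^T$ and $M=RR^T$, then
\[
\Phi(C,M)=\|R^TS\|_{\sigma1}=\inf_{Z\succ0}\big\{\langle Z,C\rangle+\tfrac14\langle Z^{-1},M\rangle\big\}.
\]
\end{lemma}
\begin{proof}
The matrices $S^TMS$ and $C^{1/2}MC^{1/2}$ have the same nonzero eigenvalues, which gives the first equality. Next,
\[
\|R^TS\|_{\sigma1}\le\|Z^{-1/2}R\|_F\|Z^{1/2}S\|_F\le\langle Z,C\rangle+\tfrac14\langle Z^{-1},M\rangle.
\]
For $C,M\succ0$, equality holds at $Z=\frac12C^{-1/2}(C^{1/2}MC^{1/2})^{1/2}C^{-1/2}$. The singular case follows because the infimum is monotone in $C$ and $M$, and $\Phi$ is continuous.
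\end{proof}

\section{The globalized distributionally robust counterpart and its value}
Let $\U_1\subset\R^k\times\Sy^k_+$ be a convex set of possible moments, and let the normal range $\U_2\subset\U_1$ be nonempty, convex and compact. Let $\mathcal P_1$ consist of the distributions on $\R^k$ whose mean $\mu$ and covariance $\Sigma$ satisfy $(\mu,\Sigma)\in\U_1$. The GDRC of \cite{DHW} is the constraint
\begin{equation}\label{gdrc}
E_P[g(x,\xi)]\le\min_{(\mu',\Sigma')\in\U_2}H\big((\mu,\Sigma),(\mu',\Sigma')\big),\qquad\forall P\in\mathcal P_1,
\end{equation}
on $x\in\R^n$. The distance function $H$ is finite, nonnegative and jointly convex, and it vanishes when its two arguments agree. Put
\[
F(\theta)=\delta(\theta|\U_1)+\min_{\theta'\in\U_2}H(\theta,\theta'),\qquad
V(x)=\sup_{P\in\mathcal P_1}\{E_P[g(x,\xi)]-F(\mu,\Sigma)\}.
\]
Then \eqref{gdrc} means $V(x)\le0$. As in \cite{BBHV}, Fenchel duality gives
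\begin{equation}\label{conj}
F^*(y)=\min_\lambda\{\delta^*(y-\lambda|\U_1)+\delta^*(\lambda|\U_2)+H^*(\lambda;-\lambda)\},
\end{equation}
since $H^*(\lambda;\lambda')=+\infty$ unless $\lambda'=-\lambda$. We can therefore write all systems in terms of $F^*$.

The constraint function is
\begin{equation}\label{loss}
g(x,\xi)=\max_{i=1,\dots,m}\big\{a_i(x)+(w_0(x)+W(x)b_i)^T\xi\big\},
\end{equation}
where $a_i(x)\in\R$, $w_0(x)\in\R^k$ and $W(x)\in\R^{k\times d}$ are affine in $x$. The slopes $b_i\in\R^d$ are fixed and not all equal. Every maximum of $m\ge2$ functions which are affine in $x$ and in $\xi$ separately has this form with $d\le m-1$.

The setting of \cite[Theorem 3.1]{DHW} is the special case
\[
{\rm(C1)}\qquad d=1,\quad w_0=0,\quad \U_j=\U_{\mu j}\times\U_{\Sigma j},\quad H=\varphi(\mu,\mu')+\psi(\Sigma,\Sigma').
\]
Here $W(x)$ is a vector $w(x)$, and $F(\mu,\Sigma)=f(\mu)+h(\Sigma)$, where $f$ and $h$ are formed from $\varphi$ and $\psi$ as $F$ is formed from $H$. After we apply \eqref{conj} to $f$ and $h$ and eliminate two slack variables, the system of that theorem is the case $\tau=0$ of
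\begin{equation}\label{old}
\left\{\begin{array}{l}
a_i(x)+f^*(b_iw(x))-b_it+b_i^2z+v+h^*(Q)\le\tau,\quad i=1,\dots,m,\\[2pt]
t^2\le4zv,\quad z>0,\quad\begin{pmatrix}4z&w(x)^T\\w(x)&Q\end{pmatrix}\succeq0.
\end{array}\right.
\end{equation}
The \emph{value} of such a system at $x$ is the infimum of those $\tau$ for which it is solvable. The system is \emph{safe} if its value is at least $V(x)$ for all $x$, and \emph{exact} if equality holds. For an exact system, \eqref{gdrc} is equivalent to solvability for every $\tau>0$.

\begin{example}\label{ex:counter}
Let $k=1$, $g(x,\xi)=|\xi|-x$, $\U_{\mu1}=\U_{\mu2}=[-1,1]$ and $\U_{\Sigma1}=\U_{\Sigma2}=\{1\}$. Then $E|\xi|\le(E\xi^2)^{1/2}\le\sqrt2$, with equality for the distribution on $\{\pm\sqrt2\}$ with mean $1$. Thus \eqref{gdrc} means $x\ge\sqrt2$. On the other hand, $f^*(\pm1)=1$ and $h^*(Q)=Q$. Averaging the two inequalities in the first line of \eqref{old} with $\tau=0$ gives $x\ge1+z+1/(4z)\ge2$.
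\end{example}

The step which fails in \cite{DHW} is the passage from (3.13) to (3.14) there. It interchanges a supremum over $\mu$ with an infimum, although the function concerned is not concave in $\mu$.

\section{GDRC with a jointly convex distance function}
Let $B$ be the convex hull of $b_1,\dots,b_m$. An affine change of the slopes can be absorbed in $w_0$ and $W$. So in this section we assume that $B$ has nonempty interior in $\R^d$ and diameter at most $1$. Errors are measured by
\[
\omega(x,\Sigma)=\sqrt{\tr\big(W(x)^T\Sigma W(x)\big)},
\]
which is the standard deviation of $w(x)^T\xi$ in case (C1). Define
\[
V_\epsilon(x)=\sup_{P\in\mathcal P_1}\{E_P[g(x,\xi)]+\epsilon\,\omega(x,\Sigma)-F(\mu,\Sigma)\}.
\]
For $\beta\in B$ and $\epsilon\in(0,1]$, consider the block of constraints
\begin{equation}\label{block}
\left\{\begin{array}{l}
a_i(x)+(b_i-\beta)^TZ(b_i-\beta)-t^T(b_i-\beta)+\epsilon^2z+s\le\tau,\quad i=1,\dots,m,\\[3pt]
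F^*\big(w_0(x)+W(x)\beta,\;Q+Q'\big)\le s,\quad Z\succ0,\quad z>0,\\[3pt]
\begin{pmatrix}4Z&W(x)^T\\W(x)&Q\end{pmatrix}\succeq0,\quad
\begin{pmatrix}4zI&W(x)^T\\W(x)&Q'\end{pmatrix}\succeq0,
\end{array}\right.
\end{equation}
with auxiliary variables $s,z\in\R$, $t\in\R^d$, $Z\in\Sy^d$ and $Q,Q'\in\Sy^k$. For $\epsilon=0$, delete $z$, $Q'$ and the last matrix inequality. The block is jointly convex in $x$, $\tau$ and the auxiliary variables. Denote its value by $T_\epsilon(x,\beta)$. When several blocks are imposed together, each has its own auxiliary variables.

\begin{thm}\label{main}
Let $g$ be given by \eqref{loss}.
\begin{itemize}
\item[\rm(i)] For every $x$, one has $V(x)=\sup_{\beta\in{\rm int}B}T_0(x,\beta)$.
\item[\rm(ii)] For every $\epsilon\in(0,1]$ there is an explicit finite set $G\subset B$, depending only on $\epsilon$ and $b_1,\dots,b_m$, such that
\begin{equation}\label{sandwich}
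V(x)\le\max_{\beta\in G}T_\epsilon(x,\beta)\le V_{2\epsilon}(x),\qquad\forall x\in\R^n.
\end{equation}
One can take $|G|\le m(37m^4)^d\epsilon^{-d/2}$ in general, and $|G|\le2(m-1)\lceil\sqrt{2/\epsilon}\,\rceil+1$ if $d=1$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $x$ and omit it from the notation. Write $a=(a_1,\dots,a_m)^T$ and $M=W^T\Sigma W$, so that $\omega^2=\tr M$. For $p\in\Delta$ and $(\mu,\Sigma)\in\U_1$, put
\[
\bar b(p)=\sum_ip_ib_i,\qquad C(p)=\sum_ip_i(b_i-\bar b(p))(b_i-\bar b(p))^T,
\]
\[
\Theta(p,\mu,\Sigma)=a^Tp+(w_0+W\bar b(p))^T\mu-F(\mu,\Sigma).
\]
Let $A(p)$ be the $k\times m$ matrix with columns $\sqrt{p_i}\,\Sigma^{1/2}W(b_i-\bar b(p))$. By Lemma \ref{root}, $\|A(p)\|_{\sigma1}=\Phi(C(p),M)$.

\smallskip\noindent\emph{Step 1: fixed moments.} We first show that
\begin{equation}\label{cmm}
\sup_{P\sim(\mu,\Sigma)}E_P[g]=\max_{p\in\Delta}\big\{a^Tp+(w_0+W\bar b(p))^T\mu+\Phi(C(p),M)\big\}.
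\end{equation}
This is a form of the formula in \cite{ALN}. We include a proof which allows singular matrices and does not use the normalization of $B$.

Write $\xi=\mu+\Sigma^{1/2}\zeta$ with $E\zeta=0$ and $E\zeta\zeta^T\preceq I$. Let $\iota$ be a random index with law $p$. Let $U$ have columns $U_i=\sqrt{p_i}\,E[\zeta\,|\,\iota=i]$, with $U_i=0$ if $p_i=0$. Then $UU^T\preceq I$ and
\begin{equation}\label{index}
E[a_\iota+(w_0+Wb_\iota)^T\xi]=a^Tp+(w_0+W\bar b(p))^T\mu+\langle A(p),U\rangle.
\end{equation}
Taking for $\iota$ the first maximizing index in \eqref{loss} proves ``$\le$'' in \eqref{cmm}.

Conversely, given $p$, let $U$ be the partial isometry in the polar decomposition of $A(p)$. It has the same kernel as $A(p)$. Hence $\sum_i\sqrt{p_i}\,U_i=0$, and $U_i=0$ whenever $p_i=0$. Let $\iota$ have law $p$, and set $\zeta=U_\iota/\sqrt{p_\iota}+\zeta'$, where $\zeta'$ is an independent centered Gaussian vector with covariance $I-UU^T$. Then $\zeta$ has mean $0$ and covariance $I$. Now \eqref{index} holds with $\langle A(p),U\rangle=\|A(p)\|_{\sigma1}$, which proves ``$\ge$''.

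For $\beta\in B$, let $\Delta_\beta=\{p\in\Delta:\bar b(p)=\beta\}$ and
\[
S_\epsilon(\beta)=\sup_{\Delta_\beta\times\U_1}\{\Theta+\Phi(C(p),M)+\epsilon\omega\}.
\]
By \eqref{cmm}, $V_\epsilon=\sup_{\beta\in B}S_\epsilon(\beta)$ for all $\epsilon\ge0$.

\smallskip\noindent\emph{Step 2: duality for a fixed average slope.} Let $\epsilon>0$ and define
\[
L(Z,z;p,\mu,\Sigma)=\Theta+\langle Z,C(p)\rangle+\tfrac14\langle Z^{-1},M\rangle+\epsilon^2z+\frac{\tr M}{4z}.
\]
This function is convex in $(Z,z)$. It is concave on $\Delta_\beta\times\U_1$, because $\bar b(p)$ is constant there.

The function $F^*$ is nondecreasing in its matrix argument. By Schur complements, the best choices in \eqref{block} are therefore $Q=\frac14WZ^{-1}W^T$ and $Q'=WW^T/(4z)$. Linear programming duality gives $\min_t\max_i\{c_i-t^T(b_i-\beta)\}=\max_{p\in\Delta_\beta}c^Tp$ for every $c\in\R^m$. Consequently
\[
T_\epsilon(\beta)=\inf_{Z\succ0,\,z>0}\ \sup_{\Delta_\beta\times\U_1}L,
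\]
and Lemma \ref{root} yields $T_\epsilon(\beta)\ge S_\epsilon(\beta)$.

For an upper bound, put $\kappa=\epsilon^2/d$ and take $\rho>0$. Lemma \ref{minimax} applies to $L+\kappa\tr Z$ on $\{Z\succeq\rho I,\ z\ge\rho\}$. Replacing $(Z,z)$ by $(Z+\rho I,z+\rho)$ increases this function by at most $\rho(\tr C(p)+2\epsilon^2)\le3\rho$. Thus
\[
T_\epsilon(\beta)\le\sup_{\Delta_\beta\times\U_1}\{\Theta+\Phi(C(p)+\kappa I,M)+\epsilon\omega\}+3\rho.
\]
Applying Lemma \ref{root} to the factor $(S,\sqrt\kappa I)$ of $C+\kappa I$, we get
\[
\Phi(C+\kappa I,M)\le\|R^TS\|_{\sigma1}+\sqrt\kappa\,\|R\|_{\sigma1}\le\Phi(C,M)+\sqrt{\kappa d}\,\omega.
\]
Letting $\rho\to0$ gives
\begin{equation}\label{slice}
S_\epsilon(\beta)\le T_\epsilon(\beta)\le S_{2\epsilon}(\beta),\qquad\forall\beta\in B.
\end{equation}

Now let $\epsilon=0$ and $\beta\in{\rm int}B$. Some $p\in\Delta_\beta$ has only positive entries, and then $C(p)\succ0$. This supplies the bounded sublevel sets in Lemma \ref{minimax}. The same argument, with $\kappa=0$ and without $z$, gives $T_0(\beta)=S_0(\beta)$. Vectors with positive entries are dense in $\Delta$, their average slopes lie in ${\rm int}B$, and $\Theta+\Phi(C(p),M)$ is continuous in $p$. This proves (i).

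\smallskip\noindent\emph{Step 3: reduction to a rounding problem.} The second inequality in \eqref{sandwich} follows from \eqref{slice} for any $G$. For the first, it suffices to find, for every $p\in\Delta$, a finitely valued random vector $p'\in\Delta$ such that
\begin{equation}\label{round}
Ep'=p,\qquad\bar b(p')\in G,\qquad\Phi(C(p),M)\le E\,\Phi(C(p'),M)+\epsilon\omega.
\end{equation}
Indeed, $\Theta$ is affine in $p$ for fixed moments, so that
\[
\Theta(p,\mu,\Sigma)+\Phi(C(p),M)\le E\big[\Theta(p',\mu,\Sigma)+\Phi(C(p'),M)+\epsilon\omega\big]\le\max_{\beta\in G}S_\epsilon(\beta),
\]
and \eqref{slice} applies.

We next bound the loss in $\Phi$ for any random $p'\in\Delta$ with mean $p$. Put $e_i=\sqrt{p'_i}-\sqrt{p_i}$, $D_i=-Ee_i\ge0$ and $D=\sum_iD_i$. Expanding the square gives $Ee_i^2=2\sqrt{p_i}\,D_i$. Hence
\begin{equation}\label{hell}
E\|e\|_2^2\le2D,\qquad\text{and}\qquad D_i\le\frac{E(p'_i-p_i)^2}{2p_i^{3/2}}\quad\text{if }p_i>0.
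\end{equation}
Let $c_i=\Sigma^{1/2}Wb_i$, $\bar c=\sum_ip_ic_i$ and $\bar c'=\sum_ip'_ic_i$. Since $\|c_i-c_j\|_2\le\omega$, we have
\[
\|c_i-\bar c\|_2\le\omega,\qquad\|\bar c'-\bar c\|_2\le\tfrac12\omega\|p'-p\|_1\le\omega\|e\|_2.
\]
As $E\bar c'=\bar c$, the $i$th column of $A(p)-EA(p')$ equals $D_i(c_i-\bar c)+E[e_i(\bar c'-\bar c)]$. The nuclear norm is convex and is at most the sum of the column lengths. Therefore
\begin{equation}\label{gap}
\Phi(C(p),M)-E\,\Phi(C(p'),M)\le\omega\big(D+\sqrt m\,E\|e\|_2^2\big)\le3\sqrt m\,D\,\omega.
\end{equation}

\smallskip\noindent\emph{Step 4: the set $G$ for general $d$.} Let
\[
N=\lceil18m^3/\sqrt\epsilon\,\rceil,\qquad\nu=\frac{6m}N\le\frac{\sqrt\epsilon}{3m^2},\qquad\Gamma=\{\pm m(l/N)^4:l=0,\dots,N\}.
\]
Let $G$ consist of the points of $B$ of the form
\[
b_{i_0}+\sum_{j=1}^d\gamma_j(b_{i_j}-b_{i_0}),\qquad i_0,\dots,i_d\in\{1,\dots,m\},\quad\gamma_j\in\Gamma.
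\]
Then $|G|\le m^{d+1}(2N+1)^d\le m(37m^4)^d\epsilon^{-d/2}$.

Given $p$, relabel the indices so that $p_m\ge1/m$. We round twice. First, for $i<m$, let $q_i=p_i$ if $p_i\ge\nu^4$. Otherwise let $q_i\in\{0,\nu^4\}$ be random with mean $p_i$.

Second, condition on $q$ and consider the vectors $v_i=q_i(b_i-b_m)$, $i<m$. Choose among them a basis $(v_j)_{j\in J}$ of their span which has the largest volume, with $J=\emptyset$ if all of them vanish. This is the barycentric spanner of \cite{AK}. By Cramer's rule, every $v_i$ has coordinates in $[-1,1]$ in this basis. Thus
\[
\sum_{i<m}v_i=\sum_{j\in J}\gamma_j(b_j-b_m),\qquad|\gamma_j|\le mq_j\le m,\qquad q_j\ge\nu^4\quad(j\in J).
\]
Round $\gamma_j$ randomly to one of its two neighbours in $\Gamma$. Call the result $\gamma_j+\vartheta_j$, and choose the probabilities so that $E[\vartheta_j|q]=0$. Since $1/N\le\nu/12\le q_j^{1/4}/12$ and $4(13/12)^3<6$, the spacing of $\Gamma$ gives
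\begin{equation}\label{step}
|\vartheta_j|\le\frac{4m}N\Big(q_j^{1/4}+\frac1N\Big)^3\le\nu q_j^{3/4}\le q_j.
\end{equation}
Set $p'_j=q_j+\vartheta_j$ for $j\in J$, $p'_i=q_i$ for the other $i<m$, and $p'_m=1-\sum_{i<m}p'_i$. For $i<m$ we have $p'_i\ge0$ and $|p'_i-p_i|\le2\nu$. Hence $|p'_m-p_m|\le2m\nu\le p_m$. It follows that $p'\in\Delta$, $Ep'=p$ and
\[
\bar b(p')=b_m+\sum_{j\in J}(\gamma_j+\vartheta_j)(b_j-b_m)\in G.
\]

For $i<m$, the first rounding contributes at most $\nu^2$ to $D_i$. The second contributes at most $\nu^2/2$, by \eqref{step} and the second bound in \eqref{hell} applied conditionally on $q$. The same bound gives $D_m\le2m^{7/2}\nu^2$. Thus $D\le3m^{7/2}\nu^2$, and the right side of \eqref{gap} is at most $9m^4\nu^2\omega\le\epsilon\omega$. This proves \eqref{round}.

\smallskip\noindent\emph{Step 5: a smaller set for $d=1$.} Now let $N=\lceil\sqrt{2/\epsilon}\,\rceil$. For each pair $b<b'$ of consecutive distinct slopes, put into $G$ the points
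\[
b+s_l\quad\text{and}\quad b'-s_l,\qquad s_l=\tfrac12(b'-b)(l/N)^4,\quad l=0,\dots,N.
\]
There are at most $2(m-1)N+1$ points. If $\bar b(p)\in G$, take $p'=p$. Otherwise $b<\bar b(p)<b'$ for such a pair. Let $p^-$ and $p^+$ be $p$ conditioned on $b_i\le b$ and on $b_i\ge b'$. Each $\beta\in[b,b']$ is the average slope of a unique mixture $p^\beta$ of $p^-$ and $p^+$. This mixture is affine in $\beta$ and equals $p$ at $\beta=\bar b(p)$. The derivative of $\sum_ip^\beta_ib_i^2$ is the constant
\[
2c=\frac{\sum_{i,j}p_i^-p_j^+(b_j-b_i)(b_j+b_i)}{\sum_{i,j}p_i^-p_j^+(b_j-b_i)},
\]
so $c\in B$. Hence $\varrho^2=\sum_ip_i^\beta(b_i-c)^2\le1$ does not depend on $\beta$, and
\[
\sigma(\beta):=\sqrt{C(p^\beta)}=\sqrt{\varrho^2-(\beta-c)^2}.
\]

Let $s=\min\{\beta-b,b'-\beta\}$. Since $[b,b']\subset[c-\varrho,c+\varrho]$, we have $\sigma^2\ge\varrho s$, and so $-\sigma''=\varrho^2/\sigma^3\le s^{-3/2}$. Thus $\sigma-4\sqrt s$ is convex on each half of $[b,b']$. Round $\bar b(p)$ without bias to a neighbouring point $\beta'\in G$, and put $p'=p^{\beta'}$. The expected loss in $\sigma$ is at most the expected loss in $4\sqrt s$. On $[s_l,s_{l+1}]$, the function $4\sqrt s$ exceeds its chord by at most
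\[
\frac{(\sqrt{s_{l+1}}-\sqrt{s_l})^2}{\sqrt{s_{l+1}}+\sqrt{s_l}}\le\frac{(2l+1)^2}{(2l^2+2l+1)N^2}\le\frac2{N^2}\le\epsilon.
\]
Since $\Phi(C(p^\beta),M)=\sigma(\beta)\omega$, this proves \eqref{round} and completes the proof.
\end{proof}

By Theorem \ref{main}, every $x$ which solves the blocks indexed by $G$ with $\tau=0$ satisfies \eqref{gdrc}. Conversely, if $\omega(x,\Sigma)\le\bar\omega$ on $\U_1$ and $V(x)<-2\epsilon\bar\omega$, then $x$ solves them.

Placing a grid on a few nonconvex directions is a classical idea, and it leads to the same exponent in indefinite quadratic programming \cite{V}. The point of Theorem \ref{main} is that one grid serves all decisions and all distance functions, smooth or not. The result is therefore a single convex system in $x$, whose error does not depend on the size of the mean set.

The proof uses only that $F$ is a proper convex function with domain $\U_1\subset\R^k\times\Sy^k_+$. So it also covers the following distance function, which is called (C2) in \cite{DHW}.

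\begin{example}
Suppose that all covariances in $\U_1$ are positive definite, and let $F=\eta(\mu-\mu_0)^T\Sigma^{-1}(\mu-\mu_0)$ on $\U_1$, with $\eta>0$. Write this penalty as $\max_\lambda\{\lambda^T(\mu-\mu_0)-\lambda^T\Sigma\lambda/(4\eta)\}$. Lemma \ref{minimax} gives
\[
F^*(y,Q)=\inf_{\lambda,Y}\left\{\mu_0^T\lambda+\delta^*\big((y-\lambda,Q+Y)|\U_1\big):\begin{pmatrix}4\eta&\lambda^T\\\lambda&Y\end{pmatrix}\succeq0\right\}.
\]
Thus \eqref{block} becomes a semidefinite system whenever $\delta^*(\cdot|\U_1)$ is semidefinite representable.
\end{example}

\section{GDRC with a distance function of quadratic type}
We return to case (C1), with arbitrary real slopes. No grid is needed when the mean penalty satisfies
\[
{\rm(Q)}\qquad f^*(y)=\max_{l=1,\dots,\ell}\{\delta^*(y|K_l)+q_l(y)^2-\kappa_l\},
\]
where the $K_l$ are nonempty compact convex sets, the $q_l$ are seminorms and $\kappa_l\in\R$. The covariance sets and the distance function $\psi$ remain arbitrary.

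\begin{thm}\label{quad}
Assume {\rm(C1)} and {\rm(Q)}. For each $l\in\{1,\dots,\ell\}$ and each sign $s\in\{1,-1\}$, impose
\begin{equation}\label{new}
\left\{\begin{array}{l}
a_i(x)+b_i(sy-t)+b_i^2z+v+h^*(Q)-\kappa_l\le\tau,\quad i=1,\dots,m,\\[3pt]
\delta^*(sw(x)|K_l)\le y,\quad q_l(w(x))^2\le r,\\[3pt]
t^2\le4(z-r)v,\quad z>r,\quad\begin{pmatrix}4z&w(x)^T\\w(x)&Q\end{pmatrix}\succeq0,
\end{array}\right.
\end{equation}
with separate variables $y,r,t,v,z\in\R$ and $Q\in\Sy^k$ for each pair $(l,s)$. The resulting system is convex and exact.
\end{thm}

\begin{proof}
The constraints $t^2\le4(z-r)v$ and $z>r$ define a convex set, and convexity of the others is clear. Fix $x$ and write $M=w^T\Sigma w$. Taking the supremum over $\mu$ in \eqref{cmm} gives
\begin{equation}\label{sep}
V=\sup_{p\in\Delta,\ \Sigma\in\U_{\Sigma1}}\big\{a^Tp+f^*(\bar b(p)w)+\sqrt{C(p)M}-h(\Sigma)\big\}.
\end{equation}
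For $c\in\R^m$ and $r\ge0$, let
\[
\Psi(p,\Sigma)=c^Tp+r\bar b(p)^2+\sqrt{C(p)M}-h(\Sigma),\qquad J(c,r)=\sup_{\Delta\times\U_{\Sigma1}}\Psi.
\]
Although $\Psi$ need not be concave, we claim that
\begin{equation}\label{hidden}
J(c,r)=\inf_{z>r,\ t}\Big\{\max_i(c_i-b_it+b_i^2z)+\frac{t^2}{4(z-r)}+h^*\Big(\frac{ww^T}{4z}\Big)\Big\}.
\end{equation}
To see this, consider
\begin{align*}
L(z;p,\Sigma)&=c^Tp+r\bar b(p)^2+zC(p)+\frac M{4z}-h(\Sigma)\\
&=\sum_ip_i(c_i+zb_i^2)-(z-r)\bar b(p)^2+\frac M{4z}-h(\Sigma).
\end{align*}
For $z>r$ we have $-(z-r)\bar b^2=\min_t\{t^2/(4(z-r))-t\bar b\}$. By Lemma \ref{minimax}, applied to $t$ and $p$, the right side of \eqref{hidden} is $\inf_{z>r}\sup_{p,\Sigma}L$.

On $z>r$, the function $L$ is convex in $z$ and concave in $(p,\Sigma)$. Its sublevel sets in $z$ are bounded when $C(p)>0$. Apply Lemma \ref{minimax} on $z\ge r+\rho$, use $L(z+\rho;p,\Sigma)\le L(z;p,\Sigma)+\rho\max_\Delta C$, and let $\rho\downarrow0$. We find that the right side of \eqref{hidden} equals $\sup_{p,\Sigma}\inf_{z>r}L$. This is at least $J(c,r)$, since $L\ge\Psi$.

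For the reverse inequality, fix $(p,\Sigma)$. If $M\ge4r^2C(p)$, then $\inf_{z>r}L=\Psi(p,\Sigma)$. Otherwise $r>0$, $C(p)>M/(4r^2)$ and $\inf_{z>r}L=L(r;p,\Sigma)$. The function $L(r;\cdot,\Sigma)$ is affine, so it does not decrease along the segment from $p$ to a suitable vertex of $\Delta$. At that vertex $C=0$. Hence $C(p')=M/(4r^2)$ at some point $p'$ of the segment, and
\[
L(r;p,\Sigma)\le L(r;p',\Sigma)=\Psi(p',\Sigma)\le J(c,r).
\]
This proves \eqref{hidden}.

Finally, let $y_{ls}$ and $r_{ls}$ satisfy the second line of \eqref{new}. By (Q),
\[
f^*(\beta w)\le\max_{l,s}\{sy_{ls}\beta+r_{ls}\beta^2-\kappa_l\},\qquad\forall\beta\in\R,
\]
with equality when all $y_{ls}$ and $r_{ls}$ are at their lower bounds. With $b=(b_1,\dots,b_m)^T$, formula \eqref{sep} now shows that $V$ is the minimum over these variables of $\max_{l,s}\{J(a+sy_{ls}b,r_{ls})-\kappa_l\}$. By \eqref{hidden} and the monotonicity of $h^*$, this is the value of \eqref{new}.
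\end{proof}

Identity \eqref{hidden} is an instance of hidden convexity, in the spirit of the results of Ben-Tal and Teboulle \cite{BT} for quadratic programs.

\begin{example}\label{ex:Q}
Let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$, and let $\eta>0$. Condition (Q) holds in each of the following cases.
\begin{itemize}
\item[(a)] If $\U_{\mu1}=\R^k$ and $\varphi=\eta\|\mu-\mu'\|^2$, then $f^*(y)=\delta^*(y|\U_{\mu2})+\|y\|_*^2/(4\eta)$.
\item[(b)] If $\U_{\mu1}=\U_{\mu2}$, then $f^*(y)=\delta^*(y|\U_{\mu2})$.
\item[(c)] If $\U_{\mu j}=\{\mu:\|\mu-\mu_0\|\le\rho_j\}$ and $\varphi=\eta\|\mu-\mu'\|$, then
\[
f^*(y)=\max\{\delta^*(y|\U_{\mu2}),\ \delta^*(y|\U_{\mu1})-\eta(\rho_1-\rho_2)\}.
\]
\end{itemize}
\end{example}

The same identity shows what remains true of \cite[Theorem 3.1]{DHW}.

\begin{cor}\label{oldcor}
In case {\rm(C1)}, system \eqref{old} is safe. Its value at $x$ equals $V(x)$ if $f^*$ is finite and affine on the segment $Bw(x)$. Conversely, let $m=2$, let $\U_{\Sigma1}$ be bounded, and let $w(x)^T\Sigma_0w(x)>0$ for some $\Sigma_0\in\U_{\Sigma2}$. If $f^*$ is finite but not affine on $Bw(x)$, then the value of \eqref{old} at $x$ is strictly larger than $V(x)$.
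\end{cor}
\begin{proof}
We may assume that all $f^*(b_iw)$ are finite, since otherwise the value is $+\infty$. Put $K(p)=\sup_\Sigma\{\sqrt{C(p)M}-h(\Sigma)\}$ and
\[
u(p)=a^Tp+f^*(\bar b(p)w)+K(p),\qquad\hat u(p)=a^Tp+\sum_ip_if^*(b_iw)+K(p).
\]
Formulas \eqref{sep} and \eqref{hidden} do not use (Q). With $r=0$, they show that $V=\sup u$ and that \eqref{old} has value $\sup\hat u$. Jensen's inequality gives the first two statements.

Under the remaining assumptions, $u$ is continuous on the segment $\Delta$, and $u<\hat u$ between its endpoints. At the endpoints, $u=\hat u$ and $K=0$. Since $K(p)\ge|b_1-b_2|\sqrt{p_1p_2\,w^T\Sigma_0w}$, neither endpoint maximizes $\hat u$. Thus $u(p)<\sup\hat u$ for every $p$, and in particular for a maximizer of $u$.
\end{proof}

\section{GDRC with a general distance function: limits of finite systems}
We first show that the number of blocks in Theorem \ref{main} has the best possible order in $\epsilon$. Suppose that $F=f+h$. An \emph{$N$-term scheme} is a system
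\[
(x,\tau,y_1,s_1,\dots,y_N,s_N)\in\mathcal S,\qquad f^*(y_j)\le s_j,\quad j=1,\dots,N,
\]
where $\mathcal S$ is any set, convex or not, which does not depend on $\varphi$. Further auxiliary variables can be absorbed in $\mathcal S$. System \eqref{old} is an $m$-term scheme, and the system in Theorem \ref{main}(ii) is a $|G|$-term scheme. The next proof is an adversary argument of the kind used by Nemirovski and Yudin \cite{NY}.

\begin{thm}\label{lower}
Let $k=d$, $g(x,\xi)=\|\xi\|_1-x$, $\psi=\frac12\|\Sigma-\Sigma'\|_{\sigma1}$ and
\[
\U_{\mu1}=\R^d,\quad\U_{\mu2}=\{0\},\quad\U_{\Sigma1}=\{\Sigma:0\preceq\Sigma\preceq I\},\quad\U_{\Sigma2}=\{0\}.
\]
If an $N$-term scheme is safe for every $\varphi$, then its value for $\varphi=\frac12\|\mu-\mu'\|_2^2$ is at least $V(x)+\frac12(N+1)^{-2/d}$. Consequently, if its value lies between $V$ and $V_{2\epsilon}$ for every $\varphi$, then
\[
N\ge(8d\epsilon)^{-d/2}-1.
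\]
\end{thm}
\begin{proof}
From $|\xi_j|\le(1+\xi_j^2)/2$ we get
\begin{equation}\label{sign}
E\|\xi\|_1-\tfrac12\tr\Sigma\le\tfrac12(d+\|\mu\|_2^2).
\end{equation}
For every $\mu\in[-1,1]^d$, equality is attained by independent coordinates with values $\pm1$, and then $\Sigma\preceq I$. So $V(x)=d/2-x$ for $f_0=\frac12\|\cdot\|_2^2$.

Take any solution of the scheme for $f_0$, and let $0<\rho<(N+1)^{-1/d}$. The closed balls of radius $\rho$ about $0,y_1,\dots,y_N$ have total volume less than $2^d$. They therefore miss some $u\in[-1,1]^d$. Define the closed convex function $f_1$ by
\[
f_1^*(y)=\max\big\{\tfrac12\|y\|_2^2,\ u^Ty-\tfrac12\|u\|_2^2+\tfrac12\rho^2\big\}.
\]
The second term exceeds the first only if $\|y-u\|_2<\rho$. Hence $f_1^*=f_0^*$ near $0$ and at every $y_j$. It follows that $0\le f_1\le f_0$ and that $f_1$ vanishes only at $0$. Thus $\varphi=f_1(\mu-\mu')$ is an admissible distance function, and the same point solves the scheme for it. Since $f_1(u)\le\frac12\|u\|_2^2-\frac12\rho^2$, safety and the equality case of \eqref{sign} give $\tau\ge d/2-x+\rho^2/2$. Letting $\rho\uparrow(N+1)^{-1/d}$ proves the first statement.

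In the normalization of Section 3, the slopes are the points of $\{\pm1\}^d/(2\sqrt d)$ and $W=2\sqrt d\,I$. Hence $\omega\le2d$ and $V_{2\epsilon}\le V+4d\epsilon$, which gives the second statement.
\end{proof}

A system designed for one particular $\varphi$, such as \eqref{new}, escapes this bound. The next theorem shows that even such a system cannot always be a semidefinite one. Recall that a \emph{spectrahedral shadow} is a projection of the solution set of a linear matrix inequality. We use three known results.
\begin{itemize}
\item[(F1)] Linear images and closed conic hulls of spectrahedral shadows are spectrahedral shadows \cite[Chapter 3]{NP}.
\item[(F2)] Every matrix in $\Sy^4_+$ with nonnegative entries is a finite sum of matrices $uu^T$ with $u\ge0$ \cite{MM}.
\item[(F3)] The copositive cone $\{x\in\Sy^5:u^Txu\ge0\ \forall u\ge0\}$ is not a spectrahedral shadow \cite{BKT}.
\end{itemize}

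\begin{thm}\label{shadow}
There is a GDRC of type {\rm(C1)} whose feasible set is not a spectrahedral shadow, although $m=2$, the covariance is known, $\U_{\mu1}$ is given by linear matrix inequalities, $\U_{\mu2}$ is a point and $\varphi$ is piecewise linear.
\end{thm}
\begin{proof}
Let $\xi=(\xi_0,\Xi)\in\R\times\Sy^5\cong\R^{16}$ and $x\in\Sy^5$. The variance of $\xi_0$ is $1$, and all other entries of the covariance are $0$. Put
\[
\mathcal D=\{X\in\Sy^5_+:X_{ij}\ge0\ \forall i,j,\ X_{11}\ge X_{12}\},\qquad\U_{\mu1}=\{(0,X):X\in\mathcal D,\ X_{12}=1\}.
\]
Let $\U_{\mu2}=\{(0,u_0u_0^T)\}$ with $u_0=(1,1,0,0,0)^T$, and let $\varphi=|X_{11}-X'_{11}|$. Then $f=X_{11}-1$ on $\U_{\mu1}$. Take
\[
g(x,\xi)=\max\{0,\ 2\xi_0+\Xi_{11}-\Xi_{22}-\langle x,\Xi\rangle\}-1.
\]
For the mean $(0,X)$, put $y=X_{11}-X_{22}-\langle x,X\rangle$. By \eqref{cmm}, which is Scarf's bound in this case, the largest value of $E[g]+1$ is $\frac12(y+\sqrt{y^2+4})$. This is at most $X_{11}$ if and only if $y\le X_{11}-1/X_{11}$. Hence the feasible set of the GDRC is
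\[
\mathcal K=\{x:\langle x,X\rangle+\chi(X)\ge0\ \text{ for all }X\in\mathcal D\text{ with }X_{12}=1\},
\]
where $\chi(X)=X_{22}-X_{12}^2/X_{11}$. We read $0/0$ as $0$. The function $\chi$ is nonnegative and positively homogeneous on $\mathcal D$. It is continuous there, since $0\le X_{12}\le X_{11}$.

Let $\Omega=\{u\in\R^5:u\ge0,\ u_1\ge u_2\}$ and $\mathcal C=\{x:u^Txu\ge0\ \forall u\in\Omega\}$. The cone $\Omega$ is the image of the nonnegative orthant under an invertible linear map. By (F1) and (F3), $\mathcal C$ is not a spectrahedral shadow. By (F1) again, it suffices to show that $\mathcal C$ is the closed conic hull of $\mathcal K$.

Let $x\in\mathcal K$. If $u\in\Omega$ and $u_1u_2=1$, then $uu^T\in\mathcal D$ and $\chi(uu^T)=0$, so $u^Txu\ge0$. Scaling and continuity give $x\in\mathcal C$.

Conversely, let $x\in{\rm int}\,\mathcal C$. Suppose that $0\ne X\in\mathcal D$ and $\chi(X)=0$, and put $c=X_{12}/X_{11}\in[0,1]$. The quadratic form of $X$ vanishes at $(c,-1,0,0,0)^T$, so the second row of $X$ is $c$ times the first. Delete the second row and column, apply (F2), and insert the coordinate $u_2=cu_1$ into each vector obtained. This writes $X$ as a sum of matrices $uu^T$ with $u\in\Omega$. Therefore $\langle x,X\rangle>0$.

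It follows that $\chi$ is positive on the compact set $\{X\in\mathcal D:\tr X=1,\ \langle x,X\rangle\le0\}$. For small $\lambda>0$ we then have $\lambda\langle x,X\rangle+\chi(X)\ge0$ on all of $\mathcal D$, and so $\lambda x\in\mathcal K$. Since $\mathcal C$ is the closure of its interior, the proof is complete.
\end{proof}

\section{A numerical example}
We compare \eqref{old} and \eqref{new} on a Conditional Value-at-Risk (CVaR) model of the kind tested in \cite{DHW}. For a portfolio $x\ne0$, a threshold $u$ and a level $\alpha\in(0,1)$, let
\[
g=u+\frac1\alpha\max\{0,-x^T\xi-u\}.
\]
The globalized worst case CVaR is $\inf_uV(x,u)$. Let the covariance $\Sigma_0\succ0$ be known, and let
\[
\U_{\mu1}=\R^k,\qquad\U_{\mu2}=\{\mu_0\},\qquad\varphi=\frac\eta2(\mu-\mu')^T\Sigma_0^{-1}(\mu-\mu').
\]
This is an instance of Example \ref{ex:Q}(a). Put $\sigma^2=x^T\Sigma_0x$, $r=\sigma^2/(2\eta)$ and $\kappa^2=(1-\alpha)/\alpha$.

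The slopes are $0$ and $1/\alpha$. Minimizing over $u$ replaces the maximum in \eqref{hidden} by the average with weights $1-\alpha$ and $\alpha$. Minimizing next over $t$, we obtain the exact value
\[
-\mu_0^Tx+r+\inf_{z>r}\Big\{\kappa^2z+\frac{\sigma^2}{4z}\Big\}.
\]
For $\eta\ge\kappa\sigma$, this equals $-\mu_0^Tx+\kappa\sigma+r$. The same calculation for \eqref{old} gives $-\mu_0^Tx+\kappa\sigma+r/\alpha$. The true cost of mean ambiguity is thus $r$, whereas \eqref{old} charges $r/\alpha$. Table \ref{tab} evaluates the two formulas.

\begin{table}[ht]
\centering
\caption{Globalized worst case CVaR for $\alpha=0.05$, $\mu_0^Tx=0.05$ and $\sigma=0.1$. With a known mean, the value is $0.3859$.}\label{tab}
\vspace{2mm}
\begin{tabular}{|c|c|c|c|c|}
\hline
&$\eta=0.5$&$\eta=1$&$\eta=5$&$\eta=10$\\\hline
system \eqref{old}&0.5859&0.4859&0.4059&0.3959\\
exact system \eqref{new}&0.3959&0.3909&0.3869&0.3864\\\hline
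\end{tabular}
\end{table}

\section{Conclusion}
The worst case problem in a moment-based GDRC becomes concave once the average slope of the constraint function is fixed. This gives an exact semi-infinite reformulation for all jointly convex distance functions and all convex piecewise linear constraint functions. It also gives finite safe systems whose size has the optimal order $\epsilon^{-d/2}$ among the schemes of Section 5. A finite exact system exists under (C1) and (Q), while a finite exact semidefinite system need not exist under (C1) alone.

Two questions remain open. We have not determined the best dependence of $|G|$ on $m$. We also do not know whether a quadratic mean distance combined with a bounded ellipsoidal outer mean set always admits a finite exact semidefinite system. That case is covered by Theorem \ref{main}, but not by Theorem \ref{quad}.

\begin{thebibliography}{99}\small
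\bibitem{ALN} S.D. Ahipa\c{s}ao\u{g}lu, X. Li, K. Natarajan, A convex optimization approach for computing correlated choice probabilities with many alternatives, IEEE Trans. Automat. Control 64 (2019), 190--205.
\bibitem{AE} J.-P. Aubin, I. Ekeland, Applied Nonlinear Analysis, Wiley, 1984.
\bibitem{AK} B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008), 97--114.
\bibitem{BBN} A. Ben-Tal, S. Boyd, A. Nemirovski, Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems, Math. Program. 107 (2006), 63--89.
\bibitem{BBHV} A. Ben-Tal, R. Brekelmans, D. den Hertog, J.-P. Vial, Globalized robust optimization for nonlinear uncertain inequalities, INFORMS J. Comput. 29 (2017), 350--366.
\bibitem{BT} A. Ben-Tal, M. Teboulle, Hidden convexity in some nonconvex quadratically constrained quadratic programming, Math. Program. 72 (1996), 51--63.
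\bibitem{BKT} M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.
\bibitem{DY} E. Delage, Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, Oper. Res. 58 (2010), 595--612.
\bibitem{DHW} K.-W. Ding, N.-J. Huang, L. Wang, Globalized distributionally robust optimization problems under the moment-based framework, arXiv:2008.08256.
\bibitem{KSW} D. Kuhn, S. Shafiee, W. Wiesemann, Distributionally robust optimization, arXiv:2411.02549.
\bibitem{L} J.Y.-M. Li, Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization, arXiv:1609.04065.
\bibitem{LK} J.Y. Li, R.H. Kwon, Portfolio selection under model uncertainty: a penalized moment-based optimization approach, J. Global Optim. 56 (2013), 131--164.
\bibitem{LCW} F. Liu, Z. Chen, S. Wang, Globalized distributionally robust counterpart, INFORMS J. Comput. (2023), doi:10.1287/ijoc.2022.0274.
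\bibitem{MM} J.E. Maxfield, H. Minc, On the matrix equation $X'X=A$, Proc. Edinburgh Math. Soc. 13 (1962), 125--129.
\bibitem{NSU} K. Natarajan, M. Sim, J. Uichanco, Tractable robust expected utility and risk models for portfolio optimization, Math. Finance 20 (2010), 695--731.
\bibitem{NY} A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{NP} T. Netzer, D. Plaumann, Geometry of Linear Matrix Inequalities, Birkh\"auser, 2023.
\bibitem{NSFK} V.A. Nguyen, S. Shafiee, D. Filipovi\'c, D. Kuhn, Mean-covariance robust risk measurement, arXiv:2112.09959.
\bibitem{OP} I. Olkin, F. Pukelsheim, The distance between two random vectors with given dispersion matrices, Linear Algebra Appl. 48 (1982), 257--263.
\bibitem{P} I. Popescu, Robust mean-covariance solutions for stochastic optimization, Oper. Res. 55 (2007), 98--112.
\bibitem{S} H. Scarf, A min-max solution of an inventory problem, in: Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958, 201--209.
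\bibitem{UPN} B. Unluturk, D. Padmanabhan, K. Natarajan, On completely positive and semidefinite programs for moment bounds on maximum of random quadratics, arXiv:2610.19684.
\bibitem{V} S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, Math. Program. 57 (1992), 279--311.
\end{thebibliography}
\end{document}
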